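# Minimax Gaussian Clustering in the Impossible Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

With too few samples from a mixture of two isotropic Gaussians in $\mathbb R^p$, the minimax clustering error tends to $1/2$. We determine how far below $1/2$ it is, and which rules attain it. For every fixed separation, and throughout the regime below the spectral threshold, the gap is an explicit constant times $p^{-1/2}$. The constant reveals a second threshold. Above it, principal component analysis is optimal among all clustering rules, although its direction is asymptotically orthogonal to the signal. Below it, principal component analysis is strictly beaten by a rule built around a single data point. When $n=o(p)$, one unlabeled sample is as good as all $n$. The proof describes the posterior law of every projection of the mean, uniformly over data-dependent directions.

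## 1 Introduction

We consider classification and clustering of two balanced isotropic Gaussians with dimension $p$, separation $\rho$, and $n$ samples. Li, Yi, Caramanis and Ravikumar [11] define the error of a clustering rule on a fresh sample, using the better of the two ways to name its clusters. They show that the minimax error tends to $1/2$ when samples are scarce. This limit does not distinguish a good rule from one that ignores the data. We ask: *when clustering is impossible in this sense, what is the best rule, and by how much does it beat random guessing?*

For classification, the answer follows quickly from [11]. The best rule averages the signed samples, and its advantage initially grows like $\sqrt n$.

Clustering behaves differently. Put $r=\rho/2$ and $\theta=r^2\sqrt{n/p}$, and let $G$ be standard normal. We prove that for $\theta<1$ the minimax clustering error is

$$
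\frac12-\frac{r}{\sqrt{2\pi p}}\ \max_{0\le t\le1}\frac{\mathbb E\big|r\sqrt{1-t^2}+\sqrt{1+r^2t^2}\,G\big|}{1-\theta t}+o(p^{-1/2}). \tag{1}
$$

Each $t$ corresponds to a linear rule. The rule for $t=0$ projects on the first sample, and the rule for $t=1$ is principal component analysis (PCA). The maximizer jumps to $t=1$ at a threshold $\theta_*\in(0,1/2)$.

The threshold comes from the minimum over cluster names, which makes the advantage of a direction $v$ proportional to $\mathbb E|v^T\mu|$. PCA maximizes the variance of $v^T\mu$, but leaves it Gaussian. Leaning on one sample loses variance, but makes $v^T\mu$ resemble a coin flip, which has a larger absolute mean for its variance.

**Related Work** The spectral transition at $\theta=1$ goes back to [2]. For two clusters it is also the threshold for achieving constant correlation with the signal [4, 10, 12]; see [14] for related spiked models. Those results give the leading term $1/2$, and do not rank rules below the threshold.

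The closest result is that of Bloemendal, Knowles, Yau and Yin [6], who find the limit law of the overlap between a subcritical spike and the top principal component. The value at $t=1$ in (1) comes from their law, which we rederive. They do not bound other estimators. To our knowledge, the lower bound over all rules, the better rules, and the threshold $\theta_*$ are new.

For the Sherrington–Kirkpatrick model, [8] bounds the high-temperature Gibbs covariance, and [7] shows that it approaches a resolvent in operator norm. The case $k=2$ of our Theorem 2 is the analogue for the mixture posterior. We need all moments, and the higher ones are not Gaussian. Our proof uses the second moment method as in [4, 14], and a Fourier representation of spherical integrals as in [3, 13]. For in-sample clustering with known parameters, [9] studies how minimizing over cluster names lowers the risk.

## 2 Problem Setup

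### 2.1 Classification

The label $Y$ is uniform on $\{0,1\}$, and $X\mid Y\sim\mathcal N((2Y-1)\mu,I_p)$ with $\|\mu\|=r=\rho/2$. A classifier is a measurable map $\mathsf C:\mathbb R^p\to\{0,1\}$, trained on $n$ labeled samples. Its error is $\Pr[\mathsf C(X)\ne Y]$.

### 2.2 Clustering

A clustering rule is a map of the same kind, trained on unlabeled samples $x_1,\dots,x_n$. Following [11], its error is

$$
\mathcal R_\mu(\mathsf C)=\min\{\Pr[\mathsf C(X)\neq Y],\ \Pr[\mathsf C(X)\ne1-Y]\}.
$$

We write $D$ for the $n\times p$ matrix with rows $x_i^T$, and $W=D^TD/p$.

### 2.3 Advantage

The advantage of a rule is $1/2$ minus its error. Let $\mathcal A_{\rm cla}$ and $\mathcal A_{\rm clu}$ be the best expected advantages that can be guaranteed over $\|\mu\|=r$, for classification and clustering respectively. The corresponding minimax excess risks are $\Phi(r)-1/2-\mathcal A$.

### 2.4 Assumptions

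Throughout, $r>0$ is fixed, $p\to\infty$, and $n=n(p)\ge1$. We set $\beta=n/p$ and assume that

$$
\theta=r^2\sqrt\beta\ \to\ \theta_\infty\in[0,1).
$$

The case $\theta_\infty>0$ is called the *proportional regime*. Constants in $\lesssim$ may depend on any fixed parameter. Define

$$
h(t)=\mathbb E\big|r\sqrt{1-t^2}+\sqrt{1+r^2t^2}\,G\big|,\qquad \Psi(\theta)=\max_{0\le t\le1}\frac{h(t)}{1-\theta t}.
$$

## 3 Bounds for Gaussian Classification

We record a consequence of [11] as a benchmark.

**Proposition 1** (Classification advantage). *For fixed $n$, we have $\mathcal A_{\rm cla}=(r^2\sqrt n+o(1))/\sqrt{2\pi p}$.*

## 4 Bounds for Gaussian Clustering

### 4.1 Lower Bound

**Theorem 1** (Clustering error lower bound). *We have*

$$
\inf_{\mathsf C}\max_{\|\mu\|=r}\mathbb E_\mu[\mathcal R_\mu(\mathsf C)]\ \ge\ \frac12-\frac{r\,\Psi(\theta)+o(1)}{\sqrt{2\pi p}}.
$$

Two results go into the proof. Write $\mu=ru$ and $\sigma=\sqrt p\,u$, and give $u$ the uniform prior on the unit sphere. Let $\mathbb P$ be the resulting law of the data, and $\langle\cdot\rangle$ the posterior expectation. The first result shows that only the linear part of a rule matters.

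**Lemma 1** (Linearization). *Let $Z\sim\mathcal N(0,I_p)$, and let $\psi$ be a fixed odd function with $\mathbb E\psi(G)^2<\infty$. Put $\psi_1=\mathbb E[G\psi(G)]$. For measurable $f:\mathbb R^p\to[-1,1]$, put $\hat f=\mathbb E[Zf(Z)]$. Then $\|\hat f\|\le\sqrt{2/\pi}$, and*

$$
\mathbb E_{\mathbb P}\sup_f\Big\langle\big(\mathbb E_Z[f(Z)\psi(u^TZ)]-\psi_1u^T\hat f\big)^2\Big\rangle\lesssim p^{-3/2}.
$$

The second result describes the posterior. Let $H=rD/\sqrt p$, $a=1+r^2\beta$ and $c=1+r^2$. Define

$$
\Gamma=(aI-H^TH/c)^{-1},\qquad V(v)=v^T\Gamma v,\qquad m(v)=H\Gamma v/c\in\mathbb R^n .
$$

Since $ac-r^2(1+\sqrt\beta)^2=(1-\theta)^2$, with high probability $\|H\|^2\le ac-(1-\theta)^2/2$. We set $\Gamma=0$ when this fails, so that $V(v)$ and $\|m(v)\|$ are bounded for unit $v$.

**Theorem 2** (Posterior law of every projection). *Define $M_k(v)$ by*

$$
\sum_{k\ge0}M_k(v)\frac{\tau^k}{k!}=e^{\tau^2V(v)/2}\prod_{i=1}^n\cosh(\tau m_i(v))\,e^{-\tau^2m_i(v)^2/2}.
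$$

*In the proportional regime, for every fixed $k$,*

$$
\mathbb E_{\mathbb P}\sup_{\|v\|=1}\big|\langle(v^T\sigma)^k\rangle-M_k(v)\big|\lesssim p^{-1/5}.
$$

Here is an outline of the proof of Theorem 1. By Lemma 1, it suffices to bound $\sup_v\langle|v^T\sigma|\rangle$. By Theorem 2, every limit law of $v^T\sigma$ is a Gaussian plus a weighted sum of random signs. A resolvent inequality limits how much variance the signs can carry, given the total variance. Jensen's inequality then shows that a single sign is best.

### 4.2 Upper Bound

For $0<t<1$, put $z_t=1+\beta+\sqrt\beta\,(t+1/t)$. Define unit vectors and rules by

$$
v_0\propto x_1,\qquad v_t\propto(z_tI-W)^{-1}x_1,\qquad \mathsf C_t(x)=\mathbf 1(v_t^Tx>0).
$$

Let $\mathsf C_1(x)=\mathbf 1(v_1^T(x-\bar x)>0)$ be the PCA rule of [1, 11]. Here $\bar x$ is the sample mean, and $v_1$ is the top eigenvector of the centered sample covariance.

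**Theorem 3** (Clustering upper bound). *In the proportional regime, for each fixed $t\in[0,1]$ and all $\|\mu\|=r$,*

$$
\mathbb E_\mu[\mathcal R_\mu(\mathsf C_t)]=\frac12-\frac r{\sqrt{2\pi p}}\Big(\frac{h(t)}{1-\theta t}+o(1)\Big).
$$

*For $t=0$ this also holds when $\theta_\infty=0$.*

The two bounds match.

**Corollary 1** (Minimax error and the threshold for PCA). *Formula (1) holds. In the proportional regime, PCA has advantage $(1+o(1))\mathcal A_{\rm clu}$ if and only if*

$$
\theta_\infty\ \ge\ \theta_*:=\max_{0\le t<1}\frac{h(t)-h(1)}{h(t)-t\,h(1)} . \tag{2}
$$

*For every $r$ we have $0<\theta_*<1/2$, and $\theta_*\sim8r^4/81$ as $r\to0$. As $\theta\uparrow\theta_*$, the maximizers in (1) stay bounded away from $1$.*

In particular, PCA is optimal whenever $n\rho^4/p$ has a limit in $[4,16)$.

**Corollary 2** (One sample suffices). *If $1\le n=o(p)$, then*

$$
\mathcal A_{\rm clu}=\frac{r\,\mathbb E|r+G|+o(1)}{\sqrt{2\pi p}},
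$$

*and $\mathsf C_0$ attains this value. If $n$ is fixed and $r\sqrt n<\mathbb E|r+G|$, then for large $p$ the minimax clustering error is strictly smaller than the minimax classification error.*

The last condition holds for all $n\le8/(\pi\rho^2)$. Thus the freedom to name the clusters can be worth more than all of the labels.

### 4.3 Comparison of Different Clustering Error Definitions

Azizyan, Singh and Wasserman [1] use the error $\min\{\Pr[\mathsf C\ne\mathsf C^*],\Pr[\mathsf C=\mathsf C^*]\}$, where $\mathsf C^*$ is the Bayes classifier. The lack of an impossibility result for this error is noted in [11, Section 4.3]. Another choice is the *pairwise error*: the probability that $\mathsf C$ is wrong about whether two fresh samples share a label.

**Theorem 4** (Other error definitions).

*(a) For the error of [1], the minimax value is $\frac12-(h(0)\Psi(\theta)+o(1))/\sqrt{2\pi p}$. The same rules $\mathsf C_t$ attain it.*

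*(b) In the proportional regime, the minimax pairwise error is*

$$
\frac12-\frac{r^2(1+r^2)+o(1)}{\pi(1-\theta)^2\,p},
$$

*and PCA attains it for every $\theta_\infty\in(0,1)$.*

So the second threshold appears for both errors that minimize over cluster names, and is absent for the pairwise error.

## 5 Conclusion

Below the spectral threshold, the best clustering rule beats random guessing by an explicit multiple of $p^{-1/2}$. A linear rule attains this advantage: PCA when $\theta\ge\theta_*$, and a resolvent applied to one sample otherwise. Our results do not cover the critical case $\theta\to1$, growing separation, or sparse means.

# Detailed Proofs

## A Classification

*Proof of Proposition 1.* By [11, (15)], the Bayes classifier for the uniform prior is $\mathbf 1(\sum_i(2y_i-1)x_i^Tx>0)$. Its risk is constant on the sphere, so it is minimax. Its advantage is

$$
\mathbb E\,\Phi\Big(rT\big/\sqrt{T^2+\chi^2_{p-1}}\Big)-\tfrac12,\qquad T=r\sqrt n+G,
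$$

with $\chi^2_{p-1}$ independent of $G$. After multiplication by $\sqrt p$, the argument of $\Phi$ converges to $rT$ in $L^3$. Now use $\Phi(x)=\frac12+x/\sqrt{2\pi}+O(|x|^3)$. □

## B Clustering

### B.1 Preliminaries

A quantity is *negligible* if it is $O(p^{-N})$ for every $N$. Let $\nu$ be the prior law of $\sigma$, and let $\mathbb Q$ be the law under which $D$ has i.i.d. standard normal entries. Put

$$
L_\sigma=\prod_ie^{-r^2/2}\cosh(ru^Tx_i),\qquad L=\int L_\sigma\,d\nu=\frac{d\mathbb P}{d\mathbb Q}.
$$

Then $\langle g\rangle=L^{-1}\int gL_\sigma\,d\nu$.

Let $q=u^Tu'$ for two independent draws from the prior. Its density is proportional to $(1-q^2)^{(p-3)/2}$, and is $\lesssim\sqrt p\,e^{-(p-3)q^2/2}$. Hence, for fixed $\tau<1$ and $k\ge0$,

$$
\mathbb E\big[|q|^ke^{\tau pq^2/2}\big]\lesssim p^{-k/2},\qquad \mathbb E\big[e^{\tau pq^2/2};|q|>p^{-2/5}\big]\text{ is negligible}. \tag{3}
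$$

Also,

$$
\mathbb E_{\mathbb Q}[L_\sigma L_{\sigma'}]=\cosh(r^2q)^n\le e^{\theta^2pq^2/2}. \tag{4}
$$

Thus $\mathbb E_{\mathbb Q}L^2\lesssim1$, and $\mathbb P(E)\lesssim\mathbb Q(E)^{1/2}$ for every event $E$. We use this to transfer high-probability statements from $\mathbb Q$ to $\mathbb P$.

We need the local Marchenko–Pastur law outside the spectrum. It is rewritten here using $D(zI-W)^{-1}D^T/p=z(zI-DD^T/p)^{-1}-I$.

**Proposition 2** (Theorems 2.5 and 2.10, [5]). *In the proportional regime, fix $\delta,\kappa>0$. Outside an event of negligible $\mathbb Q$-probability, $\big|\|W\|-(1+\sqrt\beta)^2\big|\le\kappa/2$, and*

$$
\max_{i,j}\big|p^{-1}x_i^T(zI-W)^{-1}x_j-\mathbf 1(i=j)F(z)\big|\le p^{-1/2+\delta} \tag{5}
$$

*for all complex $z$ with $\operatorname{Re}z\ge(1+\sqrt\beta)^2+\kappa$ and $|z|\le1/\kappa$. Here $F$ is the analytic function determined by $F(z_t)=t/\sqrt\beta$ for $0<t<1$.*

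Define

$$
\Gamma(\zeta)=(\zeta I-H^TH/c)^{-1},\qquad \Xi(\zeta)=I/c+H\Gamma(\zeta)H^T/c^2 .
$$

For real $\zeta>\|H\|^2/c$, consider the Gaussian law on $(\sigma,y)\in\mathbb R^{p+n}$ with density proportional to

$$
\exp\big(-\zeta\|\sigma\|^2/2+y^TH\sigma-c\|y\|^2/2\big). \tag{6}
$$

It has $\operatorname{Cov}(\sigma)=\Gamma(\zeta)$, $\operatorname{Cov}(y,\sigma)=H\Gamma(\zeta)/c$ and $\operatorname{Cov}(y)=\Xi(\zeta)$.

Put $a_t=r^2z_t/c$. Then $a_\theta=a$ and $\Gamma(a_t)=(c/r^2)(z_tI-W)^{-1}$. So (5) gives

$$
\Xi(a_t)_{ij}=\mathbf 1(i=j)\Big(1+\frac{r^2(t-\theta)}{c\,\theta}\Big)+O(p^{-1/2+\delta}). \tag{7}
$$

*Proof of Lemma 1 (Linearization).* For unit $v$, we have $v^T\hat f\le\mathbb E|v^TZ|=\sqrt{2/\pi}$.

Let $k_u(z)=\psi(u^Tz)-\psi_1u^Tz$. Its Hermite expansion starts at degree three, so $|\mathbb E[k_u(Z)k_{u'}(Z)]|\lesssim|q|^3$. Using inner products in Gaussian $L^2$,

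$$
\big\langle(f,k_u)^2\big\rangle=\big(f\otimes f,\langle k_u\otimes k_u\rangle\big)\le\big\|\langle k_u\otimes k_u\rangle\big\|\lesssim\langle q^6\rangle^{1/2}.
$$

The last bracket is over two independent posterior draws. By (3) and (4),

$$
\mathbb E_{\mathbb Q}\big[L\langle q^6\rangle^{1/2}\big]\le\big(\mathbb E_{\mathbb Q}[L^2\langle q^6\rangle]\big)^{1/2}=\big(\mathbb E[q^6\cosh(r^2q)^n]\big)^{1/2}\lesssim p^{-3/2}.\qquad\square
$$

### B.2 The Posterior

This subsection is in the proportional regime. We first replace the labels by Gaussian variables with a polynomial correction.

For a signed measure $\pi$ on $\mathbb R^n$, define the tensor

$$
T_k(\pi)=\iint\sigma^{\otimes k}\exp\big(y^TH\sigma-r^2\|y\|^2/2\big)\,\pi(dy)\,\nu(d\sigma).
$$

If $\pi_*$ is uniform on $\{\pm1\}^n$, then $T_k(\pi_*)=L\langle\sigma^{\otimes k}\rangle$. Expand over multi-indices $l\in\mathbb N^n$:

$$
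A(\xi)=\prod_i\cosh(\xi_i)e^{-\xi_i^2/2}=\sum_lA_l\,\xi^l .
$$

The coefficient $A_l$ vanishes unless every $l_i\in\{0,4,6,8,\dots\}$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Define Hermite polynomials by $e^{\xi^Ty-\xi^T\xi/2}=\sum_l\mathrm{He}_l(y)\xi^l/l!$, and set

$$
w_K=\sum_{|l|\le K}A_l\,\mathrm{He}_l,\qquad \pi_K=w_K\,\gamma .
$$

The Laplace transforms of $\pi_*$ and $\pi_K$ are $e^{\xi^T\xi/2}A(\xi)$ and $e^{\xi^T\xi/2}\sum_{|l|\le K}A_l\xi^l$, respectively.

**Lemma 2** (Replacing the labels). *For fixed $k$ and $K$, in Frobenius norm,*

$$
\mathbb E_{\mathbb Q}\|T_k(\pi_K)-T_k(\pi_*)\|\lesssim p^{k/2-K/20}.
$$

*Proof.* Choose $\eta>0$ with $(1+\eta)\theta_\infty^2<1$. Write $\pi_K=\pi'+\pi''$, where $\pi'$ is the restriction to $\|y\|^2\le(1+\eta)n$.

We have $|w_K(y)|\lesssim n^K(1+\|y\|)^K$. So Cauchy–Schwarz and the chi-square tail bound show that

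$$
\int e^{\lambda\|y\|^2/2}\,d|\pi''|\ \text{ is negligible, uniformly for }0\le\lambda\le r^2p^{-2/5}. \tag{8}
$$

The exponential in $T_k$ has $\mathbb Q$-mean one. Hence $\mathbb E_{\mathbb Q}\|T_k(\pi'')\|\le p^{k/2}|\pi''|(\mathbb R^n)$ is negligible.

Put $B_\pi(\lambda)=\iint e^{\lambda y^Ty'}\pi(dy)\pi(dy')$. All our measures are symmetric, so $B_\pi$ is even. Gaussian integration over $D$ gives

$$
\mathbb E_{\mathbb Q}\|T_k(\pi'-\pi_*)\|^2=p^k\,\mathbb E\big[q^kB_{\pi'-\pi_*}(\lambda)\big],\qquad\lambda=r^2|q|. \tag{9}
$$

Let $g$ be a standard complex Gaussian vector, with $\mathbb E|g_i|^2=1$. Then

$$
B_\pi(\lambda)=\mathbb E\Big|\int e^{\sqrt\lambda\,g^Ty}\pi(dy)\Big|^2 .
$$

This holds for $\pi'$ and $\pi_*$ at every $\lambda\ge0$, and for all our measures when $0\le\lambda<1$. In particular, $B_\pi(\lambda)^{1/2}$ is a seminorm in $\pi$.

*Large overlaps.* We have $B_{\pi_*}(\lambda)\le e^{n\lambda^2/2}$. Since $|\pi'|\le p^{O(1)}\gamma$, integrating first over $y'$ gives $B_{\pi'}(\lambda)\le p^{O(1)}e^{(1+\eta)n\lambda^2/2}$. As $n\lambda^2=\theta^2pq^2$, (3) shows that the region $|q|>p^{-2/5}$ contributes a negligible amount to (9).

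*Small overlaps.* Let $|q|\le p^{-2/5}$. By (8), $B_{\pi''}(\lambda)$ is negligible, so it remains to bound $B_{\pi_*-\pi_K}(\lambda)$. With $R=p^{1/20}$, the Laplace transform of $\pi_*-\pi_K$ equals

$$
\frac1{2\pi i}\oint_{|z|=R}\frac{\prod_j\phi_z(\xi_j)}{z^{K+1}(z-1)}\,dz,\qquad\phi_z(x)=\cosh(zx)\,e^{(1-z^2)x^2/2}.
$$

Write $\phi_z(x)=1+x^2/2+\sum_{j\ge4}\phi_{z,j}x^j$. Orthogonality of the powers of $g_1$ gives

$$
\mathbb E|\phi_z(\sqrt\lambda g_1)|^2=1+\lambda^2/2+\sum_{j\ge4}j!\,|\phi_{z,j}|^2\lambda^j .
$$

At $\lambda_1=1/(4R^2)$, the left side is at most $\mathbb Ee^{|g_1|+|g_1|^2/2}<\infty$. For $\lambda\le r^2p^{-2/5}$, the last sum is therefore $O((\lambda/\lambda_1)^4)=O(p^{-6/5})$. Minkowski's inequality now yields

$$
B_{\pi_*-\pi_K}(\lambda)\lesssim R^{-2K}\big(1+\lambda^2/2+O(p^{-6/5})\big)^n\lesssim p^{-K/10}e^{\theta^2pq^2/2}.
$$

By (3), the quantity in (9) is $\lesssim p^{k-K/10}$. □

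*Proof of Theorem 2 (Posterior law of every projection).* Take $K=20(k+1)$ and $\delta=1/(10K)$. We work on the event of Proposition 2, with $\kappa$ small. Its complement contributes a negligible amount, because the supremum in the theorem is $O(p^{k/2})$. All estimates below are uniform on this event and over unit $v$.

*Step 1: removing the spherical constraint.* The identity $a\Gamma=I+H^TH\Gamma/c$ and (7) give

$$
a\operatorname{tr}\Gamma=p+c\operatorname{tr}\Xi(a)-n=ap+O(p^{1/2+\delta}).
$$

Near $a$, the derivative of $\operatorname{tr}\Gamma(\zeta)$ is at most $-p/\zeta^2$. So there is $\hat a=a+O(p^{-1/2+\delta})$ with $\operatorname{tr}\Gamma(\hat a)=p$. The eigenvalues of $\Gamma(\hat a)$ are bounded above and below by positive constants.

For a polynomial $Q(\sigma,y)$, let $\mathbb G_s[Q]$ be its expectation under (6), continued analytically to $\zeta=\hat a+is$. Under (6) with $\zeta=\hat a$,

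$$
\mathbb E\big[Qe^{-is\|\sigma\|^2/2}\big]=\det(I+is\Gamma(\hat a))^{-1/2}\,\mathbb G_s[Q].
$$

Fourier inversion at $\|\sigma\|^2=p$ gives

$$
\iint Q\,e^{y^TH\sigma-r^2\|y\|^2/2}\,d\gamma\,d\nu=\int_{\mathbb R}\mathbb G_s[Q]\,\Omega(ds). \tag{10}
$$

Here $\Omega(ds)$ is a positive multiple, not depending on $Q$, of $\omega(s)\,ds$, where

$$
\omega(s)=e^{isp/2}\det(I+is\Gamma(\hat a))^{-1/2}.
$$

We have $|\omega(s)|\le(1+\kappa's^2)^{-p/4}$ for a constant $\kappa'>0$. By the choice of $\hat a$,

$$
\log\omega(s)=-s^2\operatorname{tr}\Gamma(\hat a)^2/4+O(p|s|^3).
$$

Rescaling $s$ by $\sqrt p$ and using dominated convergence shows that $\int\omega\asymp\int|\omega|\asymp p^{-1/2}$.

Taking $Q=1$ in (10) gives $\Omega(\mathbb R)=\tilde L:=T_0(\gamma)$, and $\mathbb E_{\mathbb Q}\tilde L=1$. Consequently, for every $N$,

$$
|\Omega|(\mathbb R)\lesssim\tilde L,\qquad|\Omega|\{|s|>p^{-1/2+\delta}\}\lesssim p^{-N}\tilde L. \tag{11}
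$$

*Step 2: the Gaussian expansion.* Fix $|s|\le p^{-1/2+\delta}$. Define $V_s$ and $m_s$ like $V(v)$ and $m(v)$, using $\Gamma(\hat a+is)$. Put $E=\Xi(\hat a+is)-I$. The resolvent identity and (7) give

$$
|V_s-V(v)|+\|m_s-m(v)\|+\max_{i,j}|E_{ij}|\lesssim p^{-1/2+\delta}. \tag{12}
$$

As formal power series,

$$
\mathbb G_s\big[e^{\tau v^T\sigma+\xi^Ty-\xi^T\xi/2}\big]=\exp\big(\tau^2V_s/2+\tau\xi^Tm_s+\xi^TE\xi/2\big).
$$

Thus $e_d:=\mathbb G_s[\mathrm{He}_d(y)]$ is a sum over pairings of products of $|d|/2$ entries of $E$. For $|d|\le K$, this gives $|e_d|\lesssim p^{-|d|/4+1/20}$. Differentiating in $\xi$ also gives

$$
\mathbb G_s\big[e^{\tau v^T\sigma}w_K(y)\big]=e^{\tau^2V_s/2}\sum_{|l|+|d|\le K}A_{l+d}\binom{l+d}{l}\tau^{|l|}m_s^l\,e_d . \tag{13}
$$

In a nonzero term, each coordinate with $(l_i,d_i)\ne(0,0)$ has $l_i+d_i\ge4$. Group the terms by their list of nonzero pairs $(l_i,d_i)$. There are boundedly many lists. For each list, the sum of $|m_s^le_d|$ over positions is at most $O(p^{1/20})$ times a product of factors, one for each pair $(j,j')$ in the list:

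$$
\sum_{i=1}^n|m_{s,i}|^j\,p^{-j'/4}\lesssim p^{(2-j)_+/2-j'/4}.
$$

This bound uses only $\|m_s\|\lesssim1$. Since $j+j'\ge4$, every factor is $O(1)$. A factor is $O(p^{-1/4})$ if both $j\ge1$ and $j'\ge1$. Hence the terms in which the supports of $l$ and $d$ meet contribute $O(p^{-1/5})$ to each coefficient in $\tau$.

When the supports are disjoint, $A_{l+d}\binom{l+d}{l}=A_lA_d$. The bound on overlapping supports applies equally with the coefficients $A_lA_d$. So we may use those coefficients throughout (13).

Let $A^{(j)}$ be the degree-$j$ part of $A$. For $j\le k$, the coefficient of $\tau^j$ in the sum in (13) is therefore

$$
A^{(j)}(m_s)\,\mathbb G_s[w_{K-j}]+O(p^{-1/5}).
$$

The same counting gives $|\mathbb G_s[w_{K-j}]|\lesssim p^{1/20}$.

Since $|A(\xi)|\le e^{\|\xi\|^2}$ on $\mathbb C^n$, Cauchy's estimate shows that $A^{(j)}$ is bounded and Lipschitz on bounded sets, uniformly in $n$. By (12), we may replace $V_s,m_s$ by $V(v),m(v)$. This yields

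$$
\mathbb G_s\big[(v^T\sigma)^kw_K\big]=\sum_{j=0}^kb_j(v)\,\mathbb G_s[w_{K-j}]+O(p^{-1/5}). \tag{14}
$$

Here $b_j(v)$ is $k!\,A^{(j)}(m(v))$ times the coefficient of $\tau^{k-j}$ in $e^{\tau^2V(v)/2}$. The numbers $b_j(v)$ are bounded, do not depend on $s$, and sum to $M_k(v)$.

*Step 3: returning to the labels.* For every real $s$ we have $\|\Gamma(\hat a+is)\|\lesssim1$, so the expectations in (14) are at most $p^{O(1)}$. Integrate (14) against $\Omega$, using (10) and (11):

$$
\sup_{\|v\|=1}\Big|\big(T_k(\pi_K),v^{\otimes k}\big)-\sum_jb_j(v)\,T_0(\pi_{K-j})\Big|\lesssim p^{-1/5}\tilde L .
$$

By Lemma 2, replacing $T_k(\pi_K)$ by $L\langle\sigma^{\otimes k}\rangle$, and each $T_0(\pi_{K-j})$ by $L$, costs $O(1/p)$ in $L^1(\mathbb Q)$. Hence

$$
\mathbb E_{\mathbb Q}\Big[L\sup_{\|v\|=1}\big|\langle(v^T\sigma)^k\rangle-M_k(v)\big|\Big]\lesssim p^{-1/5}.\qquad\square
$$

### B.3 Lower Bound

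Assume the proportional regime. By a diagonal argument, there are sets $\mathcal D_p$ of data with $\mathbb P(\mathcal D_p)\to1$ on which the following tend to zero uniformly:

- the supremum in Theorem 2, for each $k$;
- $\|W\|-(1+\sqrt\beta)^2$;
- the left side of (5), for each $\kappa$.

**Lemma 3** (Limit laws). *Take any sequence of data in $\mathcal D_p$ and unit vectors $v$. Pass to a subsequence on which $V(v)\to V$ and, for each $j$, the $j$th largest of the $|m_i(v)|$ tends to $\alpha_j$. Put $\alpha^2=\sum_j\alpha_j^2$. Then $\alpha^2\le V$ and*

$$
\langle|v^T\sigma|\rangle\to\mathbb E|S|,\qquad S=\sum_j\alpha_j\varepsilon_j+\sqrt{V-\alpha^2}\,G,
$$

*where the $\varepsilon_j$ are independent uniform signs, independent of $G$. Moreover,*

$$
\frac{\theta_\infty\alpha^2}{r^2}+\frac{(t-\theta_\infty)V}{c}\le\frac t{1-\theta_\infty t}\qquad\text{for all }t\in[\theta_\infty,1]. \tag{15}
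$$

*Proof.* Fix $J$. Let $e\in\mathbb R^n$ be any unit vector supported on the $J$ coordinates where $|m_i(v)|$ is largest. Cauchy–Schwarz under (6), together with (7), gives

$$
(e^Tm(v))^2\le V(v)\,e^T\Xi(a)e=V+o(1).
$$

Maximize over $e$, then let $p\to\infty$ and $J\to\infty$. This proves $\alpha^2\le V$.

Since $\|m(v)\|$ is bounded, its sorted absolute coordinates converge in $\ell^4$. The series $\log A(\tau m(v))$ involves only even power sums of order at least four. Hence $M_k(v)\to\mathbb ES^k$ for every $k$. The variable $S$ is sub-Gaussian, so the posterior law of $v^T\sigma$ converges to that of $S$, along with its absolute mean.

Now fix $t\in(\theta_\infty,1)$, and put

$$
\lambda=\frac1{a-a_t}=\frac{ct}{(t-\theta)(1-\theta t)}.
$$

For large $p$, the matrix $\Gamma^{-1}-I/\lambda=\Gamma(a_t)^{-1}$ is positive definite. Hence so is $\lambda I-\Gamma$, and

$$
\Gamma(\lambda I-\Gamma)^{-1}\Gamma=\Gamma(a_t)-\Gamma .
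$$

By Cauchy–Schwarz and (7),

$$
(e^Tm(v))^2\le e^T\big(\Xi(a_t)-\Xi(a)\big)e\cdot v^T(\lambda I-\Gamma)v=\frac{r^2(t-\theta)}{c\,\theta}(\lambda-V)+o(1).
$$

Taking the same limits as before gives (15). The endpoints follow by continuity. □

*Proof of Theorem 1 (Clustering error lower bound).* Put $f=2\mathsf C-1$ and $\psi(x)=e^{-r^2/2}\sinh(rx)$. Then $\psi_1=r$, and the advantage of $\mathsf C$ is $\frac12|\mathbb E_Z[f(Z)\psi(u^TZ)]|$. By Lemma 1, uniformly over rules,

$$
\frac12-\mathcal R_\mu(\mathsf C)=\frac r{2\sqrt p}\,|\hat f^T\sigma|+O_{L^2}(p^{-3/4}) \tag{16}
$$

under the joint law of $\mu$ and the data. The maximum risk is at least the average risk, and $\|\hat f\|\le\sqrt{2/\pi}$. So in the proportional regime it suffices to show that

$$
\limsup\ \mathbb E_{\mathbb P}\sup_{\|v\|=1}\langle|v^T\sigma|\rangle\le\Psi(\theta_\infty).
$$

The supremum is bounded in $L^2(\mathbb P)$, by Theorem 2 with $k=2$. It is therefore enough to prove $\mathbb E|S|\le\Psi(\theta_\infty)$ for every $S$ in Lemma 3.

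Define

$$
\bar\alpha_t=\frac{r\sqrt{1-t^2}}{1-\theta_\infty t},\qquad\bar V_t=\frac c{(1-\theta_\infty t)^2}.
$$

The pair $(\bar\alpha_t,\bar V_t)$ gives equality in (15) at $t$. Taking $t=1$ in (15) shows that $V\le\bar V_1$.

If $V\ge\bar V_{\theta_\infty}$, choose $t\in[\theta_\infty,1]$ with $\bar V_t=V$. Otherwise choose $t=\theta_\infty$. In both cases $V\le\bar V_t$, and (15) gives $\alpha\le\bar\alpha_t$.

Add an independent $\mathcal N(0,\bar V_t-V)$ variable to $S$. This can only increase $\mathbb E|S|$. The sum has the law of $U+sG$, where $U$ is independent of $G$, $\mathbb EU^2=\bar\alpha_t^2$, and $s^2=\bar V_t-\bar\alpha_t^2$.

The function $x\mapsto\mathbb E|\sqrt x+sG|$ is concave, because its derivative $(2\Phi(\sqrt x/s)-1)/(2\sqrt x)$ is decreasing. Jensen's inequality applied to $U^2$ gives

$$
\mathbb E|S|\le\mathbb E|\bar\alpha_t+sG|=\frac{h(t)}{1-\theta_\infty t}\le\Psi(\theta_\infty).
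$$

Finally, suppose $\theta_\infty=0$. The minimax error is nonincreasing in $n$. Apply the bound just proved with $\lceil\epsilon p\rceil$ samples, and let $\epsilon\downarrow0$, using the continuity of $\Psi$. □

### B.4 Upper Bound

*Proof of Theorem 3 (Clustering upper bound).* Each rule is orthogonally equivariant, up to swapping the clusters. Its risk is therefore constant on the sphere, and equals its average under the prior.

For $f(x)=\operatorname{sign}(v^Tx-b)$ with $\|v\|=1$, we have $\hat f=\sqrt{2/\pi}\,e^{-b^2/2}v$. By (16), it suffices to show that $b\to0$ in probability and that

$$
\mathbb E|v_t^T\sigma|\to h(t)/(1-\theta_\infty t).
$$

*The case $t=0$.* Here $|v_0^T\sigma|$ has the law of $\sqrt p\,|r+G|\big/\sqrt{(r+G)^2+\chi^2_{p-1}}$. Its mean tends to $h(0)$, for any $n\ge1$.

For $t>0$, we show that $V(v_t)\to\bar V_t$, $|m_1(v_t)|\to\bar\alpha_t$, and $\max_{i>1}|m_i(v_t)|\to0$ in probability. Lemma 3 and the $L^2$ bound on $\sup_v\langle|v^T\sigma|\rangle$ then finish the proof.

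*The case $0<t<1$.* Write $R_t=(z_tI-W)^{-1}$. Products of resolvents are divided differences of the resolvent, up to sign. So Cauchy's formula applied to (5) shows that the off-diagonal entries of $DR_tR_sD^T/p$ tend to zero uniformly. It also gives

$$
\frac{x_1^TR_tR_sx_1}p=\frac{st}{\beta(1-st)}+o(1),\qquad
\frac{x_1^TR_t^2R_sx_1}p=\frac{st^2}{\beta^{3/2}(1-t^2)(1-st)^2}+o(1),
$$

locally uniformly in $s\in(0,1)$. The first expression is $(F(z_t)-F(z_s))/(z_s-z_t)$. The second is minus its derivative in $z_t$.

Now $\Gamma=(c/r^2)R_\theta$ and $m(v)=DR_\theta v/(r\sqrt p)$. Use $s=t$ to normalize $v_t$, and then use $s=\theta$. Since $\theta=r^2\sqrt\beta$, we obtain

$$
V(v_t)=\frac c{(1-\theta t)^2}+o(1),\qquad m_i(v_t)=\mathbf 1(i=1)\frac{r\sqrt{1-t^2}}{1-\theta t}+o(1),
$$

uniformly in $i$.

*The case $t=1$.* We argue under $\mathbb Q$ and transfer to $\mathbb P$. Let $D_0=D-\mathbf 1\bar x^T$. Up to an isometry, this is an $(n-1)\times p$ standard Gaussian matrix, independent of $\bar x$. Thus $b=v_1^T\bar x\sim\mathcal N(0,1/n)$, and

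$$
v_1^TWv_1\ge\|D_0\|^2/p=\|W\|-o(1).
$$

So the spectral measure of $W$ at $v_1$ concentrates at the top edge, and $\|\Gamma v_1-\bar V_1v_1\|\to0$. In particular, $V(v_1)\to\bar V_1$.

Next, $Dv_1=D_0v_1+b\mathbf 1$. Up to sign, the direction of $D_0v_1$ is uniform in $\mathbf 1^\perp$. Hence $\|Dv_1\|_\infty/\sqrt p\to0$, and $\|m(v_1)\|_\infty\to0=\bar\alpha_1$. □

*Proof of Corollaries 1 and 2.* Put $s=\sqrt{1+r^2t^2}$ and $x=r\sqrt{1-t^2}/s$. Direct differentiation gives, for $0<t<1$,

$$
-h'(t)=\sqrt{\frac2\pi}\,\frac{r^2t}s\cdot\frac1x\int_0^xy^2e^{-y^2/2}\,dy. \tag{17}
$$

So $h$ is strictly decreasing, and $\Psi(0)=h(0)$. Theorems 1 and 3 now give (1) for every $\theta_\infty\in[0,1)$. With Proposition 1, they also give Corollary 2.

PCA is optimal exactly when $h(t)/(1-\theta_\infty t)\le h(1)/(1-\theta_\infty)$ for all $t<1$. Rearranging gives (2).

The last factor in (17) is at most $\min\{x^2/3,\,2/e\}$. The first bound gives $h(t)-h(1)=O((1-t)^2)$, while the denominator in (2) is at least $(1-t)h(1)$. So the ratio in (2) is positive on $[0,1)$ and tends to zero at $1$. Its maximum is therefore attained and positive.

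For $\theta<\theta_*$, this ratio exceeds $\theta$ at every maximizer in (1). This keeps the maximizers away from $1$ as $\theta\uparrow\theta_*$.

The second bound, with $r^2t/s\le\sqrt c$ and $h(1)=\sqrt{2c/\pi}$, gives $h(t)-h(1)\le(2/e)(1-t)h(1)$. Hence $\theta_*\le2/(e+2)<1/2$.

Finally, as $r\to0$, (17) gives $h(t)/h(1)-1=(1+O(r^2))\,r^4(1-t^2)^2/12$, uniformly in $t$. Therefore

$$
\theta_*\sim\frac{r^4}{12}\max_{0\le t\le1}(1-t)(1+t)^2=\frac{8r^4}{81}.\qquad\square
$$

### B.5 Other Error Definitions

*Proof of Theorem 4.* (a) The advantage is $\frac12|\mathbb E_Z[f(Z)\psi(u^TZ)]|$ with $\psi(x)=e^{-r^2/2}\operatorname{sign}(x)\cosh(rx)$. Here $\psi_1=\mathbb E|r+G|=h(0)$. By Lemma 1, (16) holds with the prefactor $r$ replaced by $h(0)$. The rest of the proofs of Theorems 1 and 3 is unchanged.

(b) The pairwise error is $2\mathcal R(1-\mathcal R)=\frac12-2(\frac12-\mathcal R)^2$. By (16), and Theorem 2 with $k=2$, every rule satisfies

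$$
\mathbb E\big(\tfrac12-\mathcal R\big)^2=\frac{r^2}{4p}\,\mathbb E_{\mathbb P}\big[\hat f^T\Gamma\hat f\big]+o(1/p)\le\frac{r^2\bar V_1+o(1)}{2\pi p}.
$$

The inequality holds because $\|\Gamma\|$ is bounded and tends to $\bar V_1$ in probability. PCA attains equality, since $V(v_1)\to\bar V_1$ and $b\to0$, and its risk is constant on the sphere. □
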